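# The Cost of Exact ABox Modules: Complexity Dichotomies for Module-Essential Assertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ABox assertion is module-essential for a class assertion $A(a)$ if it lies in a minimal set of assertions that, together with the TBox, entails $A(a)$. We study the data complexity of recognizing such assertions in consistent ABoxes, separately for each $\mathcal{SHI}$ TBox and concept name. The problem is always either $\Sigma_2^p$-complete or in NP, according to a decidable criterion. Unless NP = coNP, it is $\Sigma_2^p$-complete exactly when instance checking is coNP-complete. A second decidable criterion, expressing one-way propagation of information, implies NP-hardness. For $\mathcal{EL}$ with $\bot$, role hierarchies and transitive roles, this gives a complete dichotomy between $\mathrm{AC}^0$ and NP-completeness. Under either criterion, the set of essential assertions in an ABox of size $n$ cannot be over-approximated within a factor $n^{1-\varepsilon}$ in polynomial time, unless P = NP. The proof also shows that membership in a minimal unsatisfiable subinstance is $\Sigma_2^p$-complete for every finite template on the hard side of the CSP dichotomy.

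**Keywords:** Ontology, Reasoning, ABox Module, Justification, Constraint Satisfaction

## 1. Introduction

A description logic (DL) ontology has a TBox, which holds general knowledge, and an ABox, which holds the data. The ABox is often far larger than the TBox, and most of it has no bearing on any given individual. Module extraction tries to find the part that does, so that a reasoner can ignore the rest.

Xu et al. (2013) call an assertion *module-essential* for an individual if it occurs in some justification of a fact about that individual. Their ideal module consists of just these assertions. For practical use they propose a syntactic over-approximation, observe that it can be too large on complex ontologies, and leave tighter approximations to future work. This raises a basic question: for which TBoxes can the ideal module be computed, or even approached?

Known results concern whole ontology languages. Essentiality, also called relevance, is easy when justifications have bounded size, and languages that allow unbounded justifications contain queries for which it is hard (Ceylan et al., 2020; Bienvenu et al., 2026). Such results do not determine the complexity for a particular TBox.

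For illustration, take the axiom $\exists r.A\sqsubseteq A$. Justifications of $A(a)$ are simple directed paths, and deciding whether an edge lies on one is NP-complete. If $r$ is also declared symmetric, justifications remain unbounded, but the question becomes a polynomial-time flow problem. Moreover, the usual gadget reductions do not apply to essentiality. A justification may use only part of a gadget, and that part can behave very differently from the whole.

We develop a method for controlling partial gadgets over an arbitrary finite template. For a fixed TBox and concept name, and for consistent ABoxes, the contributions are as follows.

1. For every $\mathcal{SHI}$ TBox, essentiality is $\Sigma_2^p$-complete or in NP, according to a decidable criterion.
2. It is NP-hard for every *directed* query. This decidable condition says that the ontology can propagate information in one direction without propagating it back.
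3. For every TBox in $\mathcal{EL}$ with $\bot$, role hierarchies and transitive roles, it is in $\mathrm{AC}^0$ or NP-complete.
4. For directed queries, no polynomial-time extractor keeps all essential assertions and stays within a factor $n^{1-\varepsilon}$ of their number, unless P = NP. In the $\Sigma_2^p$-complete case, calls to a complete reasoner do not help, unless the polynomial hierarchy collapses.

We do not determine the whole boundary between P and NP for $\mathcal{SHI}$, and we do not treat number restrictions. Section 8 discusses both limits.

## 2. Preliminaries

### 2.1. Description Logic $\mathcal{SHI}$

A role is a role name or its inverse. Concepts are built from concept names by the Boolean operations and $\exists R.C$, with $\forall R.C$ abbreviating $\neg\exists R.\neg C$. A TBox $\mathcal T$ is a finite set of concept inclusions, role inclusions and transitivity axioms. An ABox $\mathcal A$ is a finite set of assertions $B(x)$ and $r(x,y)$, where $B$ and $r$ are names occurring in $\mathcal T$. The semantics is standard.

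We use the following form of the connection between ontologies and constraint satisfaction (Bienvenu et al., 2014).

**Proposition 2.1.** *From $\mathcal T$ one can compute a finite structure $\mathbf B$ with two properties. The ontology $(\mathcal T,\mathcal A)$ is consistent iff there is a homomorphism $\mathcal A\to\mathbf B$. It fails to entail $A(a)$ iff some such homomorphism sends $a$ outside $A^{\mathbf B}$.*

*Proof.* Take the subconcepts of $\mathcal T$. For each $\exists R.C$ among them and each transitive subrole $S$ of $R$, add $\exists S.C$. A *type* is the set of these concepts true at some element of some model of $\mathcal T$. The elements of $\mathbf B$ are the types. A concept name holds at the types containing it, and $r$ holds at the pairs of types realized by an $r$-edge in some model. All of this is computable by satisfiability tests.

A model of $(\mathcal T,\mathcal A)$ gives a homomorphism to $\mathbf B$. Conversely, given a homomorphism $h$, take for each individual $x$ a disjoint model realizing $h(x)$ at $x$. Add the asserted edges and close under the role axioms. By induction on concepts, no type changes. For an asserted edge this follows from the definition of $r^{\mathbf B}$. For an edge created by transitivity of $S$, it follows by propagating $\exists S.C$ backwards along the path that created the edge. ∎

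### 2.2. Other Definitions

We use finite many-sorted relational structures. Each argument of a relation symbol has a specified sort, and homomorphisms preserve sorts. A *template* is such a structure with no empty sort. An *instance* is a finite set of atoms over sorted variables. A subinstance has a subset of the atoms and the same variables.

A template is a *core* if all its endomorphisms are automorphisms. Every template is homomorphically equivalent to a core, unique up to isomorphism. A relation is *definable* in a core $\mathbf C$ if it can be defined from the relations of $\mathbf C$, equality and constants by conjunction and existential quantification.

**Definition 2.1 (Directed Core).** A core is *directed* if, on one of its sorts, there are a definable transitive relation $E$ and elements $p,q$ with
$$(p,p),(q,q),(q,p)\in E,\qquad (p,q)\notin E. \tag{1}$$

**Definition 2.2 (Boolean-Complete Core).** A core is *Boolean-complete* if one of its sorts has disjoint nonempty subsets $S_0,S_1$ such that, for every $\rho\subseteq\{0,1\}^k$, the relation $\bigcup_{b\in\rho}S_{b_1}\times\dots\times S_{b_k}$ is definable.

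Taking $\rho$ to be implication shows that a Boolean-complete core is directed.

**Proposition 2.2.** *Both properties are decidable. If $\mathbf C$ is not Boolean-complete, the existence of a homomorphism to $\mathbf C$ can be tested in polynomial time.*

*Proof.* A relation with $m\ge1$ tuples is definable iff it is preserved by the idempotent polymorphisms of arity $m$ (Geiger, 1968). In Definition 2.2 it suffices to test ternary $\rho$, since these define all Boolean relations. This gives decidability.

The CSP dichotomy theorem (Bulatov, 2017; Zhuk, 2020) gives a polynomial-time algorithm for any finite set of relations invariant under a finite idempotent algebra, unless a subalgebra maps onto a two-element algebra whose operations are projections. Apply it to the product of the sorts of $\mathbf C$, with the idempotent polymorphisms acting coordinatewise. The relations of $\mathbf C$ lift to invariant relations of this product.

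Suppose the exceptional subalgebra exists. Take a minimal one and a coordinate that is not constant on it. The fibres of this coordinate are proper subalgebras, so the map is constant on each fibre. It therefore factors through that coordinate, and its two classes there witness Boolean-completeness. ∎

## 3. Definition of an Exact ABox Module

A *query* is a triple $Q=(\mathcal T,\Sigma,A)$, where $\mathcal T$ is a $\mathcal{SHI}$ TBox, $\Sigma$ is a set of its concept and role names, and $A$ is one of its concept names. ABoxes use only names from $\Sigma$. Throughout, $Q$ is fixed and the input ABox is promised to be consistent with $\mathcal T$.

**Definition 3.1 (Exact Module).** A *justification* of $A(a)$ in $\mathcal A$ is a minimal $\mathcal J\subseteq\mathcal A$ with $(\mathcal T,\mathcal J)\models A(a)$. An assertion is *essential* if it belongs to some justification. The *exact module* $\mathcal M(\mathcal A,a)$ is the set of essential assertions. The problem $\mathrm{Ess}(Q)$ asks, given $\mathcal A$, $a$ and $\gamma$, whether $\gamma\in\mathcal M(\mathcal A,a)$.

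By monotonicity, $\gamma$ is essential iff there is a $\mathcal J\subseteq\mathcal A$ such that $\mathcal J\cup\{\gamma\}$ entails $A(a)$ and $\mathcal J$ does not.

**Remark 3.1.** Xu et al. take the union over all facts about $a$, and their justifications may also omit TBox axioms. We keep the TBox whole and treat one concept name at a time, as in Bienvenu et al. (2026). Our results are stated for this version.

Consistency of the ABox can be recorded by sorts. For types $u,t$, define a template $\mathbf B(u,t)$ as follows.

- Its sorts are the types and one extra sort $o$. Put $\bar o=u$, and $\bar s=s$ for the other sorts.
- It has a symbol $B_s$ for each $B\in\Sigma$ with $\bar s\in B^{\mathbf B}$, and a symbol $r_{s,s'}$ for each $r\in\Sigma$ with $(\bar s,\bar s')\in r^{\mathbf B}$.
- Sort $o$ has domain $\{t\}$, and every other sort has all types as its domain. The relations are inherited from $\mathbf B$.

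**Definition 3.2 (Cores of a Query).** For each type $u$, preorder the templates $\mathbf B(u,t)$ with $t\notin A^{\mathbf B}$ by existence of homomorphisms. Let $\mathscr C_u$ consist of the cores of the maximal ones, one from each isomorphism class. The query $Q$ is *directed*, or *Boolean-complete*, if a member of some $\mathscr C_u$ is.

**Proposition 3.1.** *Instances over the signature of $\mathbf B(u,t)$ with a single variable $a$ of sort $o$ correspond, atom for assertion, to ABoxes equipped with a homomorphism to $\mathbf B$ sending $a$ to $u$. Such an ABox is consistent. It entails $A(a)$ iff the instance maps to no member of $\mathscr C_u$.*

*Proof.* The homomorphism sends a variable of sort $s$ to $\bar s$. The instance maps to $\mathbf B(u,t)$ iff the ABox has a homomorphism to $\mathbf B$ sending $a$ to $t$. Every $\mathbf B(u,t)$ with $t\notin A^{\mathbf B}$ maps to a maximal one. Now apply Proposition 2.1. ∎

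**Definition 3.3 (Bounded and Forward Queries).** A query is *bounded* if its justifications in consistent ABoxes have bounded size. It is *forward* if, whenever a consistent $\mathcal A$ entails $A(a)$, so does some finite tree-shaped ABox that has root $a$, has all edges directed away from the root, and maps homomorphically to $\mathcal A$ fixing $a$.

Every query whose TBox is in $\mathcal{EL}$ with $\bot$, role hierarchies and transitive roles is forward. Indeed, the complete rule system of Baader et al. (2005) passes information between individuals only from successors to predecessors, so each derivation unfolds into such a tree.

**Theorem 3.2.** *Let $Q$ be a query, and consider consistent ABoxes.*

1. *If $Q$ is Boolean-complete, then instance checking is coNP-complete and $\mathrm{Ess}(Q)$ is $\Sigma_2^p$-complete. Otherwise both problems are in NP.*
2. *If $Q$ is directed and not Boolean-complete, then $\mathrm{Ess}(Q)$ is NP-complete.*
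3. *If $Q$ is forward, then either $Q$ is bounded and $\mathrm{Ess}(Q)\in\mathrm{AC}^0$, or $Q$ is directed and $\mathrm{Ess}(Q)$ is NP-complete.*
4. *Let $Q$ be directed and $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm always outputs a superset of $\mathcal M(\mathcal A,a)$ of size at most $|\mathcal A|^{1-\varepsilon}\max(1,|\mathcal M(\mathcal A,a)|)$. If $Q$ is Boolean-complete, no such algorithm exists even with an NP oracle, unless the polynomial hierarchy collapses.*

*It is decidable whether $Q$ is directed and whether it is Boolean-complete.*

The lower bounds come from a statement about templates. Let $\mathscr C$ be a finite set of cores over one signature, with no homomorphisms between distinct members. Call an instance *satisfiable* if it maps to a member of $\mathscr C$. Call an atom $e$ of an instance $I$ *essential* if some satisfiable $J\subseteq I$ has $J\cup\{e\}$ unsatisfiable.

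**Theorem 3.3.** *Let $\mathbf C\in\mathscr C$ be directed. There is an NP-complete problem $\Pi$ such that, from an input of $\Pi$ and a unary integer $M\ge3$, one can compute in polynomial time an instance $I$, a set $P\subseteq I$ and an atom $e_0\in P$ with these properties.*

1. *$|P|=O(M)$, and $|I\setminus P|$ does not depend on $M$.*
2. *$I$ has exactly one variable of each sort that is a singleton in $\mathbf C$.*
3. *For a positive input, $e_0$ is essential, and at least $(M-2)/2$ atoms of $P$ are essential.*
4. *For a negative input, no atom of $P$ is essential.*

*If $\mathbf C$ is Boolean-complete, the same holds with a $\Sigma_2^p$-complete problem $\Pi$.*

Take $\mathscr C=\{\mathbf C\}$. Guessing $J$ and using Proposition 2.2 supplies the upper bounds in the following consequence.

**Corollary 3.4.** *For a fixed finite template, deciding whether a given atom lies in a minimal unsatisfiable subinstance is $\Sigma_2^p$-complete if the core is Boolean-complete. Otherwise it is in NP, and it is NP-complete if the core is directed.*

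## 4. Essentiality in Directed Cores

Fix $\mathscr C$ and a directed $\mathbf C\in\mathscr C$. Let $\ell$ be the largest size of a sort in any member of $\mathscr C$.

### 4.1. Strategy

The *base* is $\mathbf C$ itself, viewed as an instance whose variables are the elements of $\mathbf C$. All instances below include these variables. A *standard solution* is a homomorphism to $\mathbf C$ that is the identity on them.

A satisfiable instance containing all base atoms has a standard solution. Its target must be $\mathbf C$, the solution restricts to an automorphism on the base, and we can compose with the inverse of this automorphism.

A *gadget* is an instance with a list of distinct non-base variables, its *terminals*. We require that each of its atoms contain a non-base variable, and that no non-base variable have a singleton sort. A gadget *accepts* the tuples that its standard solutions assign to the terminals.

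The accepted relation is definable. Conversely, consider a nonempty definable relation with no constant coordinate and no two identical coordinates. It is accepted by a gadget: use base variables for constants and for variables of singleton sorts, eliminate equalities, and discard atoms having only base variables.

A subinstance can damage a construction in two ways. It can weaken a gadget, which admits unintended values at its terminals. It can also omit base atoms, which admits nonstandard solutions. We handle each by choosing gadgets that are already as permissive as possible, so that damage either breaks them in a predictable way or has no relevant effect.

### 4.2. Gates and Joints

**Proposition 4.1.** *There are a definable set $S$ and elements $p,q\in S$ such that some definable relation satisfies (1), and*
$$S\cap U\cap Z=\emptyset \tag{2}$$
*for all definable sets $U,Z$ with $p\in U\setminus Z$ and $q\in Z\setminus U$. If $\mathbf C$ is Boolean-complete, we may also assume that $S=S_0\cup S_1$ as in Definition 2.2, and that $S\cap U\subseteq S_1$ and $S\cap Z\subseteq S_0$ for all such $U,Z$.*

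*Proof.* Choose a witness $(E,p,q)$ for Definition 2.1 that minimizes the size of the least definable set $S$ containing $p,q$. The set $\{d:(q,d),(d,d),(d,p)\in E\}$ is definable and contains $p,q$, so it contains $S$.

Suppose $d\in S\cap U\cap Z$. If $(d,q)\notin E$, then $(E,d,q)$ is a witness inside the smaller definable set $S\cap Z$. Otherwise transitivity gives $(p,d)\notin E$, and $(E,p,d)$ is a witness inside the smaller set $S\cap U$. Both cases contradict minimality.

If $\mathbf C$ is Boolean-complete, choose instead $S=S_0\cup S_1$ of minimum size, with $p\in S_1$ and $q\in S_0$. If $U$ met $S_0$, then $S_0\cap U$ and $S_1\cap U$ would be a smaller witness. The argument for $Z$ is symmetric. ∎

Fix $S,p,q$. Among all definable binary relations satisfying (1), transitive or not, choose $E_0$ to maximize $|U|+|Z|$, where
$$U=\{d:(p,d)\in E_0\},\qquad Z=\{d:(d,q)\in E_0\}.$$
Then $p\in U\setminus Z$ and $q\in Z\setminus U$. We think of $p$ as true and $q$ as false.

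**Definition 4.1 (Gate, Wire, Joint).** A *$k$-gate* is a gadget with $k$ input terminals and $k$ output terminals that rejects $(p,\dots,p;q,\dots,q)$ and accepts every other tuple in
$$(Z\cup\{p\})^k\times(U\cup\{q\})^k.$$
A *wire* is a 1-gate. A *joint* is a gadget with one terminal that accepts $p$ and $q$, but no element of $U\cap Z$.

Identifying all inputs of a gate $G$, and separately all its outputs, gives a wire $\hat G$. A subgadget of a gate remains a gate unless it accepts $(p,\dots,p;q,\dots,q)$. A subgadget of a joint remains a joint unless it accepts an element of $U\cap Z$.

**Proposition 4.2.**

1. *A wire accepts $(p,d)$ iff $d\in U$, and accepts $(d,q)$ iff $d\in Z$.*
2. *Placing a joint on one terminal of a gate and prolonging that terminal by a wire gives a gate.*
3. *Let $G$ be a $k$-gate and $D$ a joint accepting $d_1,\dots,d_k$. If all $d_i\in U$ and $G$ accepts $(d_1,\dots,d_k;d,\dots,d)$, then $d\in U$. If all $d_i\in Z$ and $G$ accepts $(d,\dots,d;d_1,\dots,d_k)$, then $d\in Z$.*
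4. *Wires and joints exist. If $\mathbf C$ is Boolean-complete, 2-gates exist.*

*Proof.* (1) The relation of a wire satisfies (1), and its two associated sets contain $U$ and $Z$. By maximality they equal $U$ and $Z$.

(2) Consider an input; outputs are symmetric. To obtain a required tuple, give the old input the value $p$ if the new input is $p$, and $q$ if the new input is in $Z$.

Now suppose the forbidden tuple is accepted, with value $d$ at the old input. By part 1, $d\in U$. Fixing the other inputs of the gate to $p$, and all but one output to $q$, gives the relation of a wire. Part 1 then gives $d\in Z$, which the joint forbids.

(3) Prolong each input of $G$ by $D$ and the wire $\hat G$, one input at a time. By part 2 the result is a gate. Its associated wire accepts $(p,d)$, so $d\in U$. The second claim is symmetric.

(4) By (2), a gadget for $S$ is a joint. Let $E_1$ be the composition of two copies of $E_0$, with the middle variable restricted to $S$. By (2) it rejects $(p,q)$. It contains $(q,p)$, $\{p\}\times U$ and $Z\times\{q\}$. By maximality, $(p,d)\in E_1$ only for $d\in U$.

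Composing with a third copy of $E_0$ through $S$ therefore still rejects $(p,q)$. The result accepts $Z\times U$ through the middle values $q,p$. It also accepts $\{p\}\times U$ and $Z\times\{q\}$. It is thus the relation of a wire.

In the Boolean-complete case, take a gadget on $S_0\cup S_1$ for $x_1\wedge x_2\to y_1\vee y_2$, and prolong its four terminals by wires. The required tuples are accepted through inner values in $\{p,q\}$. The forbidden tuple would force the inner inputs into $S\cap U\subseteq S_1$ and the inner outputs into $S\cap Z\subseteq S_0$, so it is rejected. ∎

### 4.3. Nonstandard Solutions

A *mode* is a pair $\mu=(\mathbf C',\beta)$, where $\mathbf C'\in\mathscr C$ and $\beta$ is any sort-preserving map from the base variables to $\mathbf C'$. There are finitely many modes. A solution *in mode $\mu$* is a homomorphism to $\mathbf C'$ extending $\beta$. Acceptance in mode $\mu$ is defined accordingly.

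**Definition 4.2 (Kit).** A *$k$-kit* $(L,D,G,R)$ consists of wires $L,R$, a joint $D$ and a $k$-gate $G$. It *tolerates* a mode $\mu=(\mathbf C',\beta)$ if there is a value $d$ such that, in mode $\mu$,

- $L$ accepts $(\beta(p),d)$ and $R$ accepts $(d,\beta(q))$;
- $D$ accepts $d$ and $G$ accepts $(d,\dots,d)$.

Fix a $k$-kit that tolerates as many modes as possible. We use $k=1$ in this section and $k=2$ in Section 5. The kit depends only on $\mathscr C$, $\mathbf C$ and $k$, so the reductions treat it as a constant.

A *network* consists of the base, some further variables called *nodes*, and some *pieces*. A piece is a copy of $L(p,w)$, $D(w)$, $R(w,q)$, or $G$ or one of its subgadgets, with nodes substituted for the unspecified terminals. Here $p$ and $q$ are base variables. Each piece has its own copies of the variables that are neither terminals nor base variables.

For a subinstance $J$, the *trace* of a piece is the subgadget of atoms whose copies lie in $J$. The piece is *intact* in $J$ if its trace is still a gate or a joint, respectively. This definition also applies when several pieces share an atom.

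A *line of length $m$* has nodes $w_0,\dots,w_m$ and pieces
$$L(p,w_0),\qquad D(w_i)\ \ (0\le i\le m),\qquad \hat G(w_{i-1},w_i)\ \ (1\le i\le m),\qquad R(w_m,q).$$
It is intact if all its pieces are.

**Proposition 4.3.** *Let $I$ be a network and let $J\subseteq I$ be satisfiable. If a line of length at least $\ell$ is intact in $J$, then $J\cup\{e\}$ is satisfiable for every atom $e\in I$ that contains a non-base variable.*

*Proof.* Take a solution of $J$, and let $\mu=(\mathbf C',\beta)$ be its mode. Two nodes $w_i,w_j$ of the line, with $i<j$, receive the same value. Build a new kit from the traces of the line:

- $L'$ is the part from $p$ to $w_i$, without the joint at $w_i$.
- $D'$ is the joint at $w_i$.
- $R'$ is the part from $w_j$ to $q$, without the joint at $w_j$.
- $G'$ is the gate between $w_i$ and $w_{i+1}$, with its $2k$ terminals distinct. If $j>i+1$, prolong each output by a separate copy of the part from $w_{i+1}$ to $w_j$, including the first joint and excluding the last.

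By Proposition 4.2(2), this is a $k$-kit. It tolerates $\mu$, as we see by copying the given solution. It also tolerates every mode that the fixed kit tolerates: give all former nodes the witnessing value $d$, and note that passing to subgadgets preserves acceptance. By maximality, the fixed kit already tolerates $\mu$.

Give every node of $I$ a value witnessing this tolerance, and use $\beta$ on the base. This assignment extends to every piece of $I$. It also satisfies the base atoms of $J$, since $\beta$ comes from a solution of $J$. It therefore extends to a solution of $J\cup\{e\}$. ∎

### 4.4. The Reduction

Let $G_0$ be a minimal subgadget of $G$ that is still a gate. It is nonempty, and deleting any atom makes it accept $(p,\dots,p;q,\dots,q)$.

A *probe* is a chain of $M$ copies of $\hat G_0$, with $D$ at each inner node. By Proposition 4.2(2), it is a wire. Let $P$ be the set of its atoms that contain a variable other than its two ends and the base variables. In both reductions, no piece outside the probe contains an atom of $P$.

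The $M-2$ inner copies of $\hat G_0$ contribute at least $(M-2)/2$ distinct atoms to $P$, because nonadjacent copies have no atom in common. Let $e_0$ be one of them. Properties 1 and 2 of Theorem 3.3 will hold by construction.

*Proof of Theorem 3.3 for directed cores.* The input is a digraph, vertices $s,s'$ and an arc $(b,c)$. The question is whether a simple path from $s$ to $s'$ uses this arc. This is NP-complete (Fortune et al., 1980). By prefixing a path, we may assume that every path from $s$ to $s'$ has at least $\ell$ arcs.

The network $I$ has a node with joint $D$ for each vertex. It has the probe on $(b,c)$, a copy of $\hat G$ on every other arc, and the pieces $L(p,s)$ and $R(s',q)$.

Suppose the path exists. Let $K$ consist of the base and the pieces along the path, including $L$ and $R$. These pieces form a wire with $p$ and $q$ substituted for its ends. Hence $K$ has no standard solution and is unsatisfiable.

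If $e$ is an atom of an inner copy of $\hat G_0$, then $K\setminus\{e\}$ has a standard solution: use $p$ on the nodes before that copy and $q$ on those after it. Thus $e$ is essential.

Now suppose there is no such path. Let $e\in P$ and let $J\subseteq I$ be satisfiable. We show that $J\cup\{e\}$ is satisfiable. Call a vertex or an ordinary arc intact if its piece is intact in $J$, and regard $(b,c)$ as always intact. Let $X$ be the set of vertices reachable from $s$ by paths all of whose vertices and arcs are intact. Put $X=\emptyset$ if $L$ is not intact.

If $s'\in X$ and $R$ is intact, take a simple intact path from $s$ to $s'$. It avoids $(b,c)$, so it gives an intact line, and Proposition 4.3 applies.

Otherwise assign $p$ to the vertices in $X$. To each vertex that is not intact, assign an element of $U\cap Z$ accepted by the trace of its joint. Assign $q$ to all other vertices. The ends of every wire now have values in $(Z\cup\{p\})\times(U\cup\{q\})$. By the definition of $X$, the pair $(p,q)$ occurs only on wires that are not intact, and their traces accept it. It does not occur on the probe. We obtain a standard solution of $J\cup\{e\}$. ∎

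## 5. Essentiality in Boolean-Complete Cores

Let $\mathbf C$ be Boolean-complete, and use the fixed 2-kit. Proposition 4.3 applies only to networks built from that kit. Its joints may accept values outside $U\cup Z$, so a solution need not assign a truth value to each node. We first show how to recover a Boolean assignment nevertheless.

Let $V$ be a set of Boolean variables. A *test* is a Boolean function on $V$ that depends on at most $8\ell$ variables. There are polynomially many tests. The *test network* has

- a node $v_f$ with joint $D$ for each test $f$;
- a piece $G(v_{f_1},v_{f_2};v_{g_1},v_{g_2})$ whenever $f_1\wedge f_2\to g_1\vee g_2$ is valid;
- the pieces $L(p,v_1)$ and $R(v_0,q)$ for the constant tests $1$ and $0$.

Every assignment $\alpha\in\{0,1\}^V$ gives a standard solution, with $v_f=p$ if $f(\alpha)=1$ and $v_f=q$ otherwise. Given any standard solution $h$, call $f$ *true* if $h(v_f)\in U$ and *false* if $h(v_f)\in Z$. The joints prevent a test from being both.

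**Proposition 5.1.** *For every standard solution of the test network, there is an assignment $\alpha$ such that, among tests depending on at most four variables, all true tests hold at $\alpha$ and all false tests fail at $\alpha$.*

*Proof.* For a valid implication $f_1\wedge f_2\to g_1\vee g_2$, Proposition 4.2(3) gives two rules.

- (a) If $f_1,f_2$ are true and $h(v_{g_1})=h(v_{g_2})$, then $g_1$ is true.
- (b) If $g_1,g_2$ are false and $h(v_{f_1})=h(v_{f_2})$, then $f_1$ is false.

Let $N\subseteq V$ have at most $8\ell$ elements, and identify the tests on $N$ with subsets of $\{0,1\}^N$. The full set is true. By (a) with $g_1=g_2$, true sets are closed under intersections and supersets. They are therefore exactly the supersets of one set $T_N$.

For distinct $\tau,\tau'\in T_N$, the complements of $\{\tau\}$ and $\{\tau'\}$ are not true, while their union is the full set. By (a), their nodes have different values. Hence $|T_N|\le\ell$.

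Dually, the false sets are exactly those disjoint from one set $F_N$. Distinct singletons in $F_N$ are not false and have empty intersection, so (b) gives $|F_N|\le\ell$.

The set $T_N$ is true and therefore not false. Thus $T_N\cap F_N\ne\emptyset$. For $N'\subseteq N$, a test on $N'$ has the same node when viewed as a test on $N$. Consequently $T_{N'}$ and $F_{N'}$ are the projections of $T_N$ and $F_N$.

Start with $N=\emptyset$, and add at most four variables at a time for as long as this can increase $|T_N\cup F_N|$. There are at most $2\ell-1$ steps. The final set $N_0$ therefore has at most $8\ell-4$ variables.

Choose $\tau_0\in T_{N_0}\cap F_{N_0}$. If $N$ adds at most four variables to $N_0$, projection from $T_N\cup F_N$ to $T_{N_0}\cup F_{N_0}$ is a bijection. The unique extension $\tau_N$ of $\tau_0$ lies in both $T_N$ and $F_N$.

By uniqueness, the value of $\tau_N$ at a variable $x$ is that of $\tau_{N_0\cup\{x\}}$. These partial assignments therefore combine into one assignment $\alpha$. Membership in $T_N$ and $F_N$ gives the two required conclusions. ∎

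*Proof of Theorem 3.3 for Boolean-complete cores.* The input is a 3-CNF formula $\varphi(X,Y)$. The question is whether some assignment $\xi$ to $X$ makes $\varphi(\xi,Y)$ unsatisfiable. This is $\Sigma_2^p$-complete (Stockmeyer, 1976).

Start with the test network on $X\cup Y\cup\{z\}$, where $z$ is new. Add the following pieces.

- For each clause $c$ of $\varphi$, add $L(p,v_{\neg z\vee c})$.
- Add a new node $w$, the pieces $L(p,w)$ and $D(w)$, and a probe from $w$ to $v_z$.
- For each $x\in X$, add a separate line of length $\ell$ with first node $w_x$. Connect it by $\hat G(w_x,v_x)$ and $\hat G(v_x,w_x)$.

Suppose $\varphi(\xi,Y)$ is unsatisfiable. Form $K$ from the base and all pieces, except that the line of $x$ omits $R$ if $\xi(x)=1$ and omits $L$ if $\xi(x)=0$.

In a standard solution of $K$, Proposition 4.2 makes $z$ and every $\neg z\vee c$ true. It makes $x$ true if $\xi(x)=1$, by forward propagation from $L$. It makes $x$ false if $\xi(x)=0$, by backward propagation from $R$. Proposition 5.1 would then give an extension of $\xi$ satisfying $\varphi$. Hence $K$ is unsatisfiable.

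Delete an atom $e$ of an inner copy of $\hat G_0$. Extend $\xi$ arbitrarily to $Y$, set $z=0$, and use the corresponding solution of the test network. Give all nodes on the line of $x$ the value of $v_x$. Set $w=p$, and switch from $p$ to $q$ at the damaged copy in the probe. This gives a standard solution of $K\setminus\{e\}$, so $e$ is essential.

Conversely, suppose every assignment to $X$ extends to a model of $\varphi$. Let $e\in P$, and let $J$ be a satisfiable subinstance. If the line of some $x$ is intact in $J$, Proposition 4.3 shows that $J\cup\{e\}$ is satisfiable.

Otherwise choose a piece that is not intact on each line. Use $p$ on the nodes before it and $q$ on the nodes after it. If the piece is a joint, give its node an accepted value in $U\cap Z$. This gives a standard solution of the trace of each line, with $w_x\in\{p,q\}\cup(U\cap Z)$.

Set $\xi(x)=1$ exactly when $w_x=p$. Extend $\xi$ to a model of $\varphi$, set $z=1$, and use the corresponding solution of the test network. The connecting wires are satisfied, because a wire accepts $(p,p)$, $(q,q)$, and both $(d,q)$ and $(q,d)$ for $d\in U\cap Z$. The clause pieces and the entire probe are satisfied with the value $p$. Thus $J\cup\{e\}$ is satisfiable, and $e$ is not essential. ∎

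## 6. Exact Modules in Ontologies

It remains to show that, for forward queries, directedness is the only alternative to boundedness.

**Proposition 6.1.** *Every unbounded forward query is directed.*

*Proof.* For a justification, take a tree as in Definition 3.3 that maps to it and has as few assertions as possible. Its image entails $A(a)$, so it is the whole justification. These trees are consistent and have unbounded size.

At a tree node, each concept assertion and each outgoing branch restricts the possible types of that node. If there were more than $|\mathbf B|$ restrictions, one would be redundant. The trees therefore have bounded degree and unbounded depth.

Take a sufficiently deep tree, with a longest path $a=x_0,\dots,x_m$. Let $\sigma$ be a homomorphism from it to $\mathbf B$. After deleting the leaf $x_m$, minimality gives a homomorphism $h$ with $h(a)\notin A^{\mathbf B}$. Let $\Theta_i$ be the set of types that $x_i$ can receive in homomorphisms of its subtree in the full tree. Choose $0<i<j<m$ with
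$$\sigma(x_i)=\sigma(x_j),\qquad h(x_i)=h(x_j),\qquad\Theta_i=\Theta_j.$$

Cut the tree at $x_i$ and $x_j$ into a top, a middle and a bottom. Repeating the middle any number of times preserves entailment of $A(a)$, because $\Theta_i=\Theta_j$. Choose $n\ge1$ such that the $n$th power of every binary relation on at most $|\mathbf B|$ points is idempotent. Let $W$ be the middle repeated $n$ times.

Put $b=|\mathbf B|$, and form a chain $y_0,\dots,y_{2b+1}$ with a copy of $W$ from each node to the next. Attach the bottom at $y_b$ and the top at the later node $y_{b+1}$. The map $\sigma$ extends to this ABox, making it consistent and supplying sorts.

The bottom is not reachable from $a$ along directed edges, and $h$ extends to the reachable part. Since the query is forward, this ABox does not entail $A(a)$. By Proposition 3.1, it has a homomorphism $g$ to some $\mathbf C\in\mathscr C_{\sigma(a)}$.

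Let $E$ be the transitive relation that $W$ defines in $\mathbf C$. Some value $q$ repeats among $g(y_0),\dots,g(y_b)$, and some value $p$ repeats among $g(y_{b+1}),\dots,g(y_{2b+1})$. Transitivity gives
$$(q,q),\ (p,p),\ (q,p),\ (q,g(y_b)),\ (g(y_{b+1}),p)\in E.$$
If $(p,q)\in E$, then $(g(y_{b+1}),g(y_b))\in E$. The ABox consisting of the top, $W$ and the bottom, in that order, would then map to $\mathbf C$. This is impossible because it entails $A(a)$. Hence (1) holds. ∎

*Proof of Theorem 3.2.* Decidability follows from Propositions 2.1 and 2.2. For the lower bounds on $\mathrm{Ess}(Q)$, apply Theorem 3.3 to the appropriate $\mathscr C_u$. Its instances have one variable of sort $o$, so Proposition 3.1 turns them into consistent ABoxes and preserves essentiality.

(1, 2) Instance checking is in coNP by Proposition 2.1. Guessing a set $\mathcal J$ that witnesses essentiality puts $\mathrm{Ess}(Q)$ in $\Sigma_2^p$. If $Q$ is Boolean-complete, the base and gadgets for clauses reduce 3-CNF unsatisfiability to instance checking.

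If $Q$ is not Boolean-complete, guess a homomorphism $\mathcal A\to\mathbf B$. It supplies sorts for every subset of $\mathcal A$. Propositions 2.2 and 3.1 then decide entailment from any subset in polynomial time. Both problems are therefore in NP.

(3) A bounded query has finitely many isomorphism types of justifications. Membership in one of them is expressed by a first-order formula with equality, so it is in $\mathrm{AC}^0$. An unbounded forward query is directed by Proposition 6.1, and its essentiality problem is NP-hard.

For membership in NP, it suffices to decide entailment in polynomial time. Start each individual with the types allowed by its concept assertions. Repeatedly remove a type from $x$ if, for some assertion $r(x,y)$, it has no $r$-successor among the types left at $y$. After $i$ rounds, the remaining types are those possible at the root of the directed unravelling to depth $i$. For a forward query, $A(a)$ is therefore entailed iff only types in $A^{\mathbf B}$ finally remain at $a$.

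(4) In Theorem 3.3, take an integer $m\ge|I\setminus P|$ that is polynomial in the input size and exceeds a sufficiently large constant. Put $M=m^{\lceil2/\varepsilon\rceil}$. Then $|I|=O(M)$.

For a negative input, the exact module has at most $m$ assertions. The algorithm's output has size at most
$$|I|^{1-\varepsilon}m=O(M^{1-\varepsilon/2})<(M-2)/2.$$
For a positive input, it has size at least $(M-2)/2$. The algorithm therefore decides $\Pi$. This gives P = NP in the first case, and $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$ in the second. ∎

## 7. Related Work

The notion studied here comes from Xu et al. (2013). Their extractor and the ABox splitting method of Wandelt and Möller (2012) use sufficient conditions for safely separating data. Theorem 3.2(4) limits every extractor that retains all justifications of the query. It does not apply to extractors that may discard redundant justifications, as some of their optimizations do.

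Peñaloza and Sertkaya (2017) studied membership in justifications for lightweight DLs, and Ceylan et al. (2020) studied it for ontology-mediated queries. Their lower bounds concern whole languages. Bienvenu et al. (2026) identify structural restrictions that lower the combined complexity of relevance. Our lower bounds apply to every fixed query satisfying the stated conditions. The use of directed disjoint paths for relevance is known; see Peñaloza and Sertkaya, and Khalil and Kimelfeld (2023) for regular path queries.

For propositional CNF formulas, $\Sigma_2^p$-completeness of membership in a minimal unsatisfiable subset goes back to Liberatore (2005). Creignou et al. (2014) classify a related relevance problem in argumentation over Boolean constraint languages. There the removable units are formulas, so a conjunction can act as one unit. Corollary 3.4 concerns arbitrary finite domains and allows every single atom to be removed.

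The translation to templates and the use of homomorphically maximal types follow Bienvenu et al. (2014). Simulating constants by a copy of the core follows Bulatov et al. (2005). Directedness is a form of the order condition behind the NL-hardness theorem of Larose and Tesson (2009). Proposition 6.1 adapts the pumping argument in the classification of $\mathcal{EL}$ query evaluation by Lutz and Sabellek (2022). The last step of Proposition 5.1 is an elementary case of recovering a solution from short lists of local assignments, as studied by Barto and Kozik (2022).

The main additional ingredients are the two maximal choices in Section 4, which make reductions sound when gadgets and constants can be partly deleted.

## 8. Discussion and Outlook

For $\mathcal{SHI}$ queries over consistent ABoxes, the boundary of $\Sigma_2^p$-completeness of essentiality is the boundary of coNP-completeness of instance checking, unless NP = coNP. For the $\mathcal{EL}$ family treated here, exact modules are computable in polynomial time precisely when justifications are bounded, unless P = NP. In the hard cases, refining a polynomial-time extractor that keeps all justifications cannot give a useful worst-case guarantee of precision.

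We leave open which unbounded queries that are not directed have polynomial-time essentiality. Their problems are in NP by Theorem 3.2, but a complete answer appears to need substantial graph theory. For fixed $k$, consider a symmetric role $r$ and the axioms
$$\exists r.B_i\sqsubseteq B_i,\qquad \exists s_i.(B_i\sqcap B_j)\sqsubseteq A\ \ (i\ne j),\qquad B_0\sqcap\exists s_1.B_1\sqcap\dots\sqcap\exists s_k.B_k\sqsubseteq A,$$
where $1\le i,j\le k$. Encode an undirected graph by $r$, and add $B_0(a)$, $s_i(a,x_i)$ and $B_i(y_i)$. Instance checking needs only undirected connectivity. Yet $B_0(a)$ is essential exactly when the pairs $x_i,y_i$ can be joined by vertex-disjoint paths, the problem solved by Robertson and Seymour (1995).

Two further questions come from the setting of Xu et al. One concerns number restrictions, for which Proposition 2.1 fails in general. The other concerns the union of exact modules over all facts about an individual. An assertion may belong to that union for an easy reason even when its role in one particular entailment is hard to decide.
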